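\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{algouter}{Algorithm CSGR-GMM}
\newtheorem*{alginner}{Algorithm CSGR}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\ts}{\theta^\star}
\newcommand{\tz}{\theta^{[0]}}
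\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\title{Robust Moment-Based Estimation Beyond the Square-Root Rate\\
via Calibrated Gradient Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment-based estimators can be protected against a fraction $\eps$ of adversarial outliers by reweighting their per-observation gradients. The error bound of Zhang and Singer for this approach contains a term of order $\sqrt\eps$, however light the tails are. We improve it by reweighting against the gradient covariance that the model predicts at the current iterate. Under the same local identification conditions, we obtain a polynomial-time estimator for every $\eps<1/2$. Its contamination error is given by two scalar equations, one for the modulus of continuity of the predicted covariance and one for the gradient tails. A Lipschitz covariance and $m$ finite moments give the dimension-free rate $\eps^{1-1/m}$, and subexponential tails give $\eps\log(1/\eps)$. Both terms are optimal in the worst case: the tail term for all estimators, and the covariance term for statistical query algorithms with subquadratic sample size. As a specialization, we learn every component of a mixture of a fixed number of possibly overlapping Gaussians to error $O(\eps\log(1/\eps))$ in polynomial time, when the weights and the pairwise total variation distances are bounded below.
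\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivations}

The generalized method of moments (GMM) \cite{hansen} estimates the parameter of a model $\{\cD_\theta:\theta\in\Theta\subset\R^p\}$ from a condition of the form
\[
\E\, g(\ts;Y)=0,\qquad g(\theta;y)=M(\theta)-\phi(y)\in\R^q ,
\]
where $\phi$ is a vector of features and $M(\theta)$ is its predicted value. No likelihood is needed, but one corrupted observation can move the sample average of $\phi$ anywhere. We study the usual worst-case model of corruption.

\begin{model}[Strong $\eps$-contamination]\label{model}
The points $y_1,\dots,y_N$ are drawn independently from $\cD_{\ts}$. After seeing them, an adversary changes at most $\eps N$ of them. We observe the result $\check y_1,\dots,\check y_N$.
\end{model}

Zhang and Singer \cite{zs} proposed SGR-GMM, which reweights the $p$-dimensional gradients of the GMM objective until their covariance has small operator norm. Their main theorem assumes that $\eps<1/3$, that the inlier gradients are stable uniformly over a ball around $\ts$, and that the optimizer returns a point of this ball with residual at most $\delta_{\rm opt}$. It concludes that
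\begin{equation}\label{eq:zs}
\|\widehat\theta-\ts\|\le\frac2{\lambda^\star}\Big(\sum_{k=1}^La_k\big(\delta_{\mu,k}+\alpha_\eps\sqrt{C_k}\big)+\delta_{\rm opt}\Big),
\qquad \alpha_\eps=\sqrt{\frac{\eps}{1-2\eps}} .
\end{equation}
Here $\lambda^\star$ is the identification strength, $a_k$ weights the moments of order $k$, and $\delta_{\mu,k}$ is a stability parameter. The prescribed threshold $C_k$ exceeds the largest variance of the order-$k$ gradients. So \eqref{eq:zs} is at least of order $\sqrt\eps$, even for Gaussian gradients and infinite data. Zhang and Singer remark that a faster rate calls for tail assumptions and a sharper primitive.

The loss comes from the certificate. Take data from $\cN(\theta,\operatorname{diag}(2,1))$ and put the outliers at $\theta+(0,\eps^{-1/2})$. The mean moves by $\sqrt\eps$, yet the operator norm of the covariance does not grow. To see the outliers one must know how much variance to expect in each direction. A parametric model provides this, but only as a function of the unknown parameter. We determine how much that information is worth.

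\subsection{Contributions}

Let $X\in\R^p$ be the centered, preconditioned gradient of one clean observation. Its covariance $V$ is the GMM sandwich covariance at the starting point. Let $\Gamma(\theta)$ be a working covariance, normally the value of $V$ that the model predicts when the parameter is $\theta$. We use a concave function $\omega$ and a tail function $\cT$ with
\begin{equation}\label{eq:omegaT}
\|\Gamma(\theta)-V\|\le\omega(\|\theta-\ts\|),\qquad
\cT(t)=\sup_{\|v\|=1}\E\big((v^\top X)^2-t^2\big)_+ .
\end{equation}
They define two radii,
\begin{equation}\label{eq:radii}
R_\omega(s)=\inf\{r>0: s\,\omega(r)\le r^2\},\qquad
R_\cT(s)=\inf\{r>0: s\,\cT(r/s)\le r^2\}.
\end{equation}
The square-root rate solves $r^2=\eps\|V\|$. The equations in \eqref{eq:radii} count only the variance that is mispredicted or lies in the tails.

\begin{enumerate}
\item \textbf{Theorem \ref{thm:main}: a sharper local finite-sample GMM bound.}
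Under the identification conditions of \cite{zs}, from any fixed point of the same ball, and for $\eps$ bounded away from $1/2$, Algorithm CSGR-GMM achieves
\begin{equation}\label{eq:intro}
\|\widehat\theta-\ts\|\lesssim\sqrt{\frac{\Tr V}N}+\sqrt{\frac{\|V\|\ell}N}+R_\omega(\eps')+R_\cT(\eps'),\qquad \eps'=\eps+\frac\ell N,
\end{equation}
with probability $1-3e^{-\ell}$. Stability and convergence are proved and no longer assumed. If the predicted covariance is $\kappa$-Lipschitz and $\nu_m=\sup_{\|v\|=1}\|v^\top X\|_{L_m}$, the contamination error is
\[
\kappa\eps+\inf_{m\ge2}\nu_m\eps^{1-1/m}.
\]
The algorithm needs neither $\omega$ nor $\cT$. With $\Gamma\equiv0$ it recovers \eqref{eq:zs} up to an absolute constant, under the hypotheses of \cite{zs} (Remark \ref{rem:zs}). The faster rates need one new input, the ability to evaluate or simulate $\Gamma$.

\item \textbf{Theorem \ref{thm:lower}: matching lower bounds.}
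For every tail envelope, no estimator improves on $R_\cT(\eps)$. For every concave modulus $\omega\le1$, no efficient statistical query algorithm improves on $R_\omega(\eps)$ at the accuracy provided by $p^{2-\Omega(1)}$ samples, even for Gaussian data. In this sense, tail assumptions alone cannot remove the square root from \eqref{eq:zs}.

\item \textbf{Theorem \ref{thm:mix}: Gaussian mixture specialization.}
For $K$ Gaussians with arbitrary nonsingular covariances, separated by any fixed total variation distance, we verify the hypotheses with constants independent of the dimension. The main step is a dimension-free lower bound on the Fisher information. With a known initialization procedure, this learns the components to error $O(\eps\log(1/\eps))$, the rate known for a single Gaussian.
\end{enumerate}

\subsection{Related works}

\paragraph{Robust GMM and robust gradients.}
Bounded-influence GMM estimators are studied in \cite{rt}. The efficient high-dimensional methods of \cite{sever,prasad,rs,zs} have contamination error of order $\sqrt\eps$ or larger. Rohatgi and Syrgkanis \cite{rs} also allow moment functions with a random Jacobian, such as instrumental variables. We keep the moment functions $M(\theta)-\phi(y)$ of \cite{zs}.

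\paragraph{Mean estimation with a surrogate covariance.}
The closest result is due to Oliveira, Rico and Thompson \cite{ort}. For $\eps<1/3$ and a fixed surrogate within distance $\tau$ of the covariance, they estimate a mean with a sub-Gaussian sampling term and contamination error $\inf_m\nu_m\eps^{1-1/m}+\sqrt{\eps\tau}$. Sections \ref{sec:prim} and \ref{sec:grad} prove a variant that uses $\cT$ and covers $\eps<1/2$, and we claim no new rate for a fixed surrogate. Our primitive combines filtering \cite{dkklms,zjs} with fixed-center programs \cite{cdg,zs}. The stability proof uses the truncation and minimax ideas of \cite{lm,dkp,ort}.

\paragraph{Iterative covariance refinement.}
Alternating between a robust mean and an improved covariance is a known device. It has been used for Gaussian covariances \cite{dkklms,cdgw}, for well-conditioned subexponential exponential families \cite{dkss}, and for the Hermite moments of Gaussian mixtures \cite{liumoitra}. These works estimate the full vector of statistics in a particular family. We bring the device to all locally identified moment conditions of the above form, at a sample cost governed by $p$ and not by $q$, and we identify its optimal rate. The lower bound uses the hidden-direction method of \cite{fgrvx,dks}. Its endpoint, the rate $\sqrt\eps$ for an unknown covariance, is known \cite{dkongs,dkkpp}.

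\paragraph{Gaussian mixtures.}
Bakshi et al.\ \cite{bakshi} recover the components to error $\eps^{\Omega_K(1)}$. Liu and Moitra \cite{liumoitra} reach $\eps\log^{O_K(1)}(1/\eps)$ for improper density estimation. They bound the weights and variances and do not need separation. We assume separation, which componentwise recovery at a nearly linear rate requires, and we obtain a single logarithm.

\subsection{Organization}
Section \ref{sec:prelim} collects notation and standard tools. Section \ref{sec:main} contains the algorithms, the main theorem and the lower bounds. Section \ref{sec:mix} treats Gaussian mixtures. All proofs are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms. For $I\subset[N]$, let $\Delta_{I,\eps}$ be the set of probability vectors supported on $I$ with entries at most $1/((1-\eps)|I|)$, and let $\Delta_{N,\eps}=\Delta_{[N],\eps}$. For points $x_n\in\R^p$ and a probability vector $w$, put
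\[
\bar x_w=\sum_nw_nx_n,\qquad S(w;z)=\sum_nw_n(x_n-z)(x_n-z)^\top,\qquad \Sigma_w=S(w;\bar x_w).
\]
Then $S(w;z)=\Sigma_w+(\bar x_w-z)(\bar x_w-z)^\top$. Suppose that $u$ is a probability vector with $w\ge(1-\tau)u$ entrywise, where $0\le\tau<1$. Writing $w=(1-\tau)u+\tau u'$ and using the law of total variance gives, for every $v$,
\begin{equation}\label{eq:total}
(1-\tau)\Sigma_u\preceq\Sigma_w,\qquad
\big(v^\top(\bar x_w-\bar x_u)\big)^2\le\frac\tau{1-\tau}\,v^\top\big(\Sigma_w-(1-\tau)\Sigma_u\big)v .
\end{equation}
Running times count real arithmetic, elementary functions, Gaussian draws, symmetric eigendecompositions and evaluations of the model. They may depend polynomially on the logarithms of the input magnitudes and of the inverse accuracy.

\subsection{Generalized method of moments}
The feature map $\phi$ is arbitrary; in \cite{zs} it is $(y,y^{\otimes2},\dots,y^{\otimes L})$. Let $G(\theta)$ be the Jacobian of $M$, let $G^\star=G(\ts)$, and fix a weighting matrix $W\succeq0$. We adopt the identification conditions of \cite[Section 3.3]{zs}.

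\begin{assumption}[Local identification]\label{ass:id}
We have $\E\phi(Y)=M(\ts)$. The closed ball $\cB_0$ of radius $r_0$ about $\ts$ lies in $\Theta$, and $G$ is $L_G$-Lipschitz on it. Moreover, $\lambda^\star=\lambda_{\min}(G^{\star\top}WG^\star)>0$ and
\[
\|W\|L_Gr_0\big(\tfrac32\|G^\star\|+\tfrac12L_Gr_0\big)\le\lambda^\star/2 .
\]
\end{assumption}

For a starting point $\tz\in\cB_0$, put $G_0=G(\tz)$ and
\begin{equation}\label{eq:A}
A=(G_0^\top WG_0)^{-1}G_0^\top W,\qquad x_n=A\phi(\check y_n),\qquad \mu=AM(\ts),\qquad X=A\phi(Y)-\mu .
\end{equation}
The preconditioned gradients are $Ag(\theta;\check y_n)=AM(\theta)-x_n$. Since $A$ is frozen, a change of $\theta$ only translates them, so we need stability of a single point cloud. The \emph{model-implied} working covariance is
\[
\Gamma(\theta)=\Cov_{\cD_\theta}(A\phi).
\]
This $p\times p$ matrix can be simulated or, for polynomial features of order $L$, computed from the model moments up to order $2L$. It equals $\Cov X$ at $\theta=\ts$.

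\subsection{Probabilistic tools}
Let $Z=\sup_f|N^{-1}\sum_nf(X_n)-\E f|$ for i.i.d.\ $X_n$ and a separable class with $|f|\le Q$ and $\E f^2\le\sigma^2$. Bousquet's inequality \cite{bousquet} implies that, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:bousquet}
Z\le2\,\E Z+\sigma\sqrt{2\ell/N}+3Q\ell/N .
\end{equation}
Symmetrization bounds $\E Z$ by twice the Rademacher average of the class. Composition with a $1$-Lipschitz function that vanishes at $0$ at most doubles that average \cite[Theorem 4.12]{lt}.

Let $P$ be a Gaussian law and write $\|u\|_P=\|u\|_{L_2(P)}$. A polynomial $u$ of degree at most $L$ satisfies $\|u\|_{L_m(P)}\le m^{L/2}\|u\|_P$ for $m\ge2$ \cite[Theorem 5.10]{janson}. Let $\cP$ be the space of polynomials of degree at most two. Summing the exponential series gives
\begin{equation}\label{eq:exp}
\E_Pe^{2|u|}\le2\quad\text{and hence}\quad\E_P|e^u-1|\le2\|u\|_P\qquad(u\in\cP,\ \|u\|_P\le1/12).
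\end{equation}
The Carbery--Wright inequality \cite[Theorem 8]{cw} gives an absolute constant $c_0$ with
\begin{equation}\label{eq:cw}
P(|u|\le t)\le c_0\,(t/\|u\|_P)^{1/2}\qquad(u\in\cP,\ t>0).
\end{equation}

\section{Robust GMM estimation via calibrated gradient reweighting}\label{sec:main}

The primitive, calibrated spectral gradient reweighting (CSGR), looks for weights whose covariance exceeds a target matrix by as little as possible. The outer algorithm takes a Gauss--Newton step with these weights and then updates the target.

\begin{algouter}
The inputs are the observations, $\tz$, the map $\Gamma$, a level $\eps<1/2$, an accuracy $\eta>0$, a number of steps $T$, and $r_0$.
\begin{enumerate}
\item Compute $A$ and $x_1,\dots,x_N$ from \eqref{eq:A}.
\item For $t=0,\dots,T-1$, obtain $w$ from CSGR with target $\Gamma(\theta^{[t]})$ and set
\[
\theta^{[t+1]}=\theta^{[t]}-\sum_nw_n\,Ag(\theta^{[t]};\check y_n).
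\]
If $\theta^{[t+1]}\notin\Theta$ or $\|\theta^{[t+1]}-\tz\|>2r_0$, stop and return $\widehat\theta=\tz$.
\item Return $\widehat\theta=\theta^{[T]}$.
\end{enumerate}
\end{algouter}

\begin{alginner}
The inputs are $x_1,\dots,x_N$, a symmetric target $\Gamma$, the level $\eps$, and $\eta$.
\begin{enumerate}
\item Start from $c=(1,\dots,1)$ and repeat the following while $c\ne0$. Record the mean $z$ under the weights $c/\|c\|_1$. Compute the top eigenvalue $\lambda$ of their covariance and a unit eigenvector $v$. If $\lambda=0$, leave the loop. Otherwise set
\[
s_n=\big(v^\top(x_n-z)\big)^2,\qquad c_n\gets c_n\Big(1-\frac{s_n}{\max_{k:c_k>0}s_k}\Big).
\]
\item For each recorded $z$, minimize the convex function $w\mapsto\lmax(S(w;z)-\Gamma)$ over $\Delta_{N,\eps}$ to additive accuracy $\eta^2$. Return the weights $\widehat w$ with the smallest value.
\end{enumerate}
\end{alginner}

Every update in step 1 sets a weight to zero, so at most $N$ centers are recorded. Step 2 solves one semidefinite program for each. Both algorithms therefore run in polynomial time.

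\subsection{Approximation bound for the primitive}\label{sec:prim}

The map $w\mapsto\lmax(\Sigma_w-\Gamma)$ is not convex. The recorded centers let us minimize it approximately, with no assumption on the points.

\begin{lemma}[A good center is recorded]\label{lem:center}
For every $w\in\Delta_{N,\eps}$, some recorded $z$ satisfies $\|z-\bar x_w\|^2\le6\alpha_\eps^2\|\Sigma_w\|$.
\end{lemma}

\begin{theorem}[Excess variance bound]\label{thm:prim}
For every $w\in\Delta_{N,\eps}$, the output of CSGR satisfies
\[
\lmax(\Sigma_{\widehat w}-\Gamma)\le\lmax(\Sigma_w-\Gamma)+6\alpha_\eps^2\|\Sigma_w\|+\eta^2 .
\]
\end{theorem}

\subsection{Gradient estimation error}\label{sec:grad}

We let the inlier set depend on the direction. This allows us to treat an extreme clean observation as an outlier only in the directions where it is extreme.

\begin{definition}[Stability]\label{def:stable}
Let $V\succeq0$ and $\delta,\gamma\ge0$. The points $x_n$ are \emph{$(\mu,V,\delta,\gamma)$-stable at level $\eps$} if the following hold.
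\begin{enumerate}
\item[(i)] Some $w^\sharp\in\Delta_{N,\eps}$ has $\Sigma_{w^\sharp}\preceq V+\gamma I$.
\item[(ii)] For every unit vector $v$ there is $I_v\subset[N]$ with $|I_v|\ge(1-\eps)N$ such that all $u\in\Delta_{I_v,\eps/(1-\eps)}$ satisfy $|v^\top(\bar x_u-\mu)|\le\delta$ and $v^\top\Sigma_uv\ge v^\top Vv-\gamma$.
\end{enumerate}
In this case we write $E_0=\delta+\alpha_\eps\sqrt{2\gamma+7\alpha_\eps^2(\|V\|+\gamma)}$.
\end{definition}

\begin{lemma}[Gradient error]\label{lem:grad}
If the points are $(\mu,V,\delta,\gamma)$-stable at level $\eps$, then the output of CSGR satisfies
\[
\|\bar x_{\widehat w}-\mu\|\le E_0+\alpha_\eps\eta+\alpha_\eps\sqrt{2\|\Gamma-V\|}.
\]
\end{lemma}

In $E_0$, the standard deviation $\|V\|^{1/2}$ is multiplied by $\alpha_\eps^2$, whereas in \eqref{eq:zs} it is multiplied by $\alpha_\eps$.

\begin{lemma}[Stability of a sample]\label{lem:iid}
Fix $A$, suppose that $V=\Cov X$ is finite, and put $b_N=\sqrt{\Tr V/N}+\sqrt{\|V\|\ell/N}$ for some $\ell>0$. Let $s\ge12\ell/N$ satisfy $\bar\eps=\eps+s<1/2$. Let $t>0$ satisfy $\cT(t)\le st^2$, and put $Q=6t+168b_N/s$. There is an event of probability at least $1-3e^{-\ell}$, depending only on the clean sample, on which every $\eps$-contamination gives points that are $(\mu,V,5\bar\eps Q,8\bar\eps Q^2)$-stable at level $\bar\eps$. For these parameters, $E_0\le12\alpha_{\bar\eps}^2Q$.
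\end{lemma}

\subsection{Local finite-sample GMM analysis}

\begin{lemma}[Assumption \ref{ass:id} implies contraction]\label{lem:chord}
For every $\tz\in\cB_0$ we have $\|(G_0^\top WG_0)^{-1}\|\le2.1/\lambda^\star$ and
\begin{equation}\label{eq:contract}
\big\|\theta-\ts-A\big(M(\theta)-M(\ts)\big)\big\|\le\tfrac23\|\theta-\ts\|\qquad(\theta\in\cB_0).
\end{equation}
\end{lemma}

A \emph{modulus} is a nondecreasing concave function $\omega:[0,\infty)\to[0,\infty)$. We allow $\omega(0)>0$, which covers misspecified working covariances. For example, $\Gamma\equiv0$ satisfies \eqref{eq:omegaT} with $\omega\equiv\|V\|$.

\begin{theorem}[Deterministic parameter error]\label{thm:det}
Let Assumption \ref{ass:id} hold and let $\tz\in\cB_0$. Suppose that the points \eqref{eq:A} are $(\mu,V,\delta,\gamma)$-stable at level $\eps<1/2$, and that $\|\Gamma(\theta)-V\|\le\omega(\|\theta-\ts\|)$ on $\cB_0$ for a modulus $\omega$. Then CSGR-GMM returns $\widehat\theta$ with
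\[
\|\widehat\theta-\ts\|\le(3/4)^Tr_0+12\big(E_0+6R_\omega(\alpha_\eps^2)+\alpha_\eps\eta\big).
\]
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:zs}]\label{rem:zs}
In \cite{zs} the gradient is a sum, with coefficients $a_k$, of order-$k$ gradients with covariances $\Sigma^{(k)}$. For all weights in $\Delta_{I,\eps/(1-\eps)}$, where $I$ is the inlier set, their stability hypothesis bounds the order-$k$ mean error by $\delta_{\mu,k}$ and the second moment about the population mean by $\Sigma^{(k)}+\delta_{\Sigma,k}I_p$. Apply it at $\tz$ only. Minkowski's inequality and Lemma \ref{lem:chord} then give Definition \ref{def:stable}, with $I_v=I$, $V=0$ and
\[
\delta=\frac{2.1}{\lambda^\star}\sum_ka_k\delta_{\mu,k},\qquad
\sqrt\gamma=\frac{2.1}{\lambda^\star}\sum_ka_k\sqrt{\|\Sigma^{(k)}\|+\delta_{\Sigma,k}} .
\]
Take $\Gamma\equiv0$ and $\omega\equiv0$. For $\eps<1/3$ we have $E_0\le\delta+3\alpha_\eps\sqrt\gamma$, and the prescribed $C_k$ is at least $\|\Sigma^{(k)}\|+\delta_{\Sigma,k}$. For large $T$ and small $\eta$, Theorem \ref{thm:det} thus gives \eqref{eq:zs} up to an absolute factor. The point of $\cB_0$ that \cite{zs} assume their optimizer returns can serve as $\tz$, whatever its residual.
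\end{remark}

\begin{theorem}[Local finite-sample parameter error]\label{thm:main}
Let Model \ref{model} and Assumption \ref{ass:id} hold, and fix $\tz\in\cB_0$. Suppose that $V=\Cov X$ is finite. Let $\omega$ be a modulus satisfying \eqref{eq:omegaT} on $\cB_0$. Let $c\in(0,1/2]$, $\zeta\in(0,1)$ and $\ell=\log(3/\zeta)$, and assume that $\eps\le1/2-c$ and $N\ge48\ell/c$. Run CSGR-GMM at level $\bar\eps=(1+c)\eps+12\ell/N$ with $T\ge4\log(r_0/\eta)$. Then, with probability at least $1-\zeta$,
\begin{equation}\label{eq:main}
\|\widehat\theta-\ts\|\le C_c\left(\sqrt{\frac{\Tr V}N}+\sqrt{\frac{\|V\|\ell}N}+R_\omega\Big(\eps+\frac\ell N\Big)+R_\cT\Big(\eps+\frac\ell N\Big)+\eta\right),
\end{equation}
where $C_c$ depends only on $c$.
\end{theorem}

The table evaluates the two radii. Its last two rows follow from $\cT(t)\le\nu_m^m/t^{m-2}$, with $m\asymp\log(e/s)$ in the last row.
\begin{center}
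\begin{tabular}{ll}
\toprule
Condition & Radius\\
\midrule
$\Gamma\equiv0$ & $R_\omega(s)=\sqrt{\|V\|s}$\\
$\omega(r)=\kappa r^h$, $0<h\le1$ & $R_\omega(s)=(\kappa s)^{1/(2-h)}$\\
$\nu_m<\infty$ for some $m\ge2$ & $R_\cT(s)\le\nu_ms^{1-1/m}$\\
$\nu_m\le\nu m^{k/2}$ for all $m\ge2$ & $R_\cT(s)=O_k\big(\nu s\log^{k/2}(e/s)\big)$\\
\bottomrule
\end{tabular}
\end{center}
For example, take polynomial features of order $L$ and a Gaussian mixture with smallest weight $\pi_{\min}$. The model-implied $\Gamma$ is a polynomial in the weights, means and covariances, so it is $\kappa$-Lipschitz on $\cB_0$ for some $\kappa$. Hypercontractivity in each component gives $\nu_m\le m^{L/2}\sqrt{\|V\|/\pi_{\min}}$. The contamination error is then $O_L\big(\kappa\eps+\sqrt{\|V\|/\pi_{\min}}\;\eps\log^{L/2}(1/\eps)\big)$.

Sample splitting does not make a data-dependent starting point independent of the other observations, because the adversary sees all of them. A random perturbation repairs this, by a change of measure familiar from adaptive data analysis \cite{dwork}.

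\begin{corollary}[Data-dependent initialization]\label{cor:init}
Let $\widetilde\theta$ be any function of the data. Draw $\tz$ uniformly from the ball of radius $r_0/2$ about $\widetilde\theta$, and use $\ell=\log(3/\zeta)+p\log2$ in Theorem \ref{thm:main}. The probability that $\|\widetilde\theta-\ts\|\le r_0/2$ and \eqref{eq:main} fails is at most $\zeta$. Here $V$, $\omega$ and $\cT$ are those of the realized $\tz$.
\end{corollary}

\begin{remark}[Inexact evaluations]\label{rem:inexact}
The proofs use the smoothness and rank conditions only through \eqref{eq:contract}, so any fixed $A$ with that property may be used. An error of at most $\eta$ in each evaluation of $AM(\theta)$ adds $\eta$ to the recursion \eqref{eq:rec}, and hence $12\eta$ to the final bound. An error of at most $\eta^2$ in each evaluation of $\Gamma$ replaces $\omega$ by $\omega+\eta^2$.
\end{remark}

\subsection{Optimality of the two radii}

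The sampling terms in \eqref{eq:main} are those of estimating a Gaussian mean without outliers. For the two radii we take $\phi(y)=y$, $M(\theta)=\theta$ and $W=I$. Assumption \ref{ass:id} then holds for every $r_0$, and $A=I$.

A \emph{statistical query} (SQ) algorithm with tolerance $\tau$ accesses a law $F$ only through adaptive queries $f:\R^p\to[-1,1]$. Each is answered by a number within $\tau$ of $\E_Ff$. This is the accuracy provided by about $\tau^{-2}$ samples.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $0<\eps<1/2$.
\begin{enumerate}
\item[(a)] Let $\cT\ge0$ be nonincreasing with $R_\cT(\eps)>0$. There is a model on $\R$ with mean $\theta$, variance independent of $\theta$, and tail function at most $\cT$ for all $\theta$, with the following property. For every $N$ and every estimator, some parameter and adversary force an error of at least $R_\cT(\eps)/20$ with probability at least $0.45$.
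\item[(b)] Let $\omega\le1$ be a modulus with $R=R_\omega(\eps)>0$, and let $0<\beta<1$. For all $p\ge p_0(\eps,\omega,\beta)$ there is a model $\cD_\theta=\cN(\theta,\Gamma(\theta))$ on $\R^p$ with
\[
I/2\preceq\Gamma(\theta)\preceq I,\qquad\|\Gamma(\theta)-\Gamma(\theta')\|\le\omega(\|\theta-\theta'\|),
\]
and the following property. Every SQ algorithm with tolerance $p^{-1+\beta}$ and at most $\exp(p^{\beta/2}/8)$ queries has error at least $R/6$ with probability at least $1/2$, for some $\|\ts\|\le R$, some law $F=(1-\eps)\cD_{\ts}+\eps F'$ and some valid answers.
\end{enumerate}
\end{theorem}

In the model of part (b), Theorem \ref{thm:main} gives error $O(R+\eps\sqrt{\log(1/\eps)})$ from $O(p/\eps^2)$ samples when $\eps\le1/4$. Some restriction on the sample size is needed in (b), since with polynomially many samples a Gaussian with unknown covariance can be learned efficiently to nearly linear error \cite{dkklms}. Both parts are worst-case statements over models with the given $\cT$ or $\omega$.

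\section{Specialization for Gaussian mixture modeling}\label{sec:mix}

\subsection{Separated mixtures under adversarial contamination}

We identify a Gaussian law with its density.

\begin{model}[Separated Gaussian mixture]\label{model:mix}
The clean density on $\R^d$ is $\sum_{j=1}^K\pi_jP_j$. The $P_j$ are nonsingular Gaussians with $\TV(P_i,P_j)\ge a>0$ for $i\ne j$, and $\pi_j\ge\underline\pi>0$. The numbers $K$, $a$ and $\underline\pi$ are known.
\end{model}

The constant $a$ may be small, so the components may overlap heavily. Subject to this separation, the model includes the heteroscedastic low-rank mixtures of \cite[Section 4]{zs} with nonsingular additive Gaussian noise. The next lemma supplies the identification strength.

\begin{lemma}[Dimension-free identification]\label{lem:fisher}
For all $K$ and $a>0$ there is $c(K,a)>0$ with the following property. In every dimension, if $P_1,\dots,P_K$ are nonsingular Gaussians at pairwise total variation distance at least $a$, then
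\[
\int\Big|\sum_{j=1}^Ku_jP_j\Big|\ge c(K,a)\max_j\|u_j\|_{P_j}\qquad(u_1,\dots,u_K\in\cP).
\]
\end{lemma}

\subsection{Robust estimation of the components}

We run CSGR-GMM with the following features: the polynomials of degree at most two, multiplied by the posterior probabilities of the components of an initial estimate. These features have subexponential tails for every $K$.

\begin{theorem}[Mixture estimation error]\label{thm:mix}
There are $c_*,C_*>0$, depending only on $K$ and $a$, with the following property. Let Models \ref{model} and \ref{model:mix} hold with $\eps\le1/4$ and $N\ge C_*(d^2+\log(1/\zeta))$. Let $(\widetilde\pi_j,\widetilde P_j)_{j\le K}$ be an initial Gaussian mixture, which may depend on the data. A randomized polynomial-time algorithm returns a Gaussian mixture $(\widehat\pi_j,\widehat P_j)_{j\le K}$ such that, outside an event of probability $\zeta$, the condition
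\begin{equation}\label{eq:warm}
|\widetilde\pi_j-\pi_j|\le c_*\underline\pi,\qquad\TV(\widetilde P_j,P_j)\le c_*\underline\pi\qquad(j\le K)
\end{equation}
implies
\[
\sum_{j=1}^K\|\widehat\pi_j\widehat P_j-\pi_jP_j\|_{L_1}\le C_*\left(\sqrt{\frac{d^2+\log(1/\zeta)}N}+\eps\log\frac1\eps\right).
\]
\end{theorem}

To initialize, we use \cite[Theorem 1.6]{bakshi} in the following form. For fixed $K$ there are $c_K>0$ and $\xi=O_K(\eps^{c_K})$ with this property: if all weights exceed $\xi$ and all pairwise total variation distances exceed $2\xi$, then an algorithm with polynomial sample size and running time recovers, with high probability and up to relabeling, every weight within $\xi$ and every component within total variation distance $\xi$. Under strong contamination it needs two independent contaminated samples \cite[Remark 1.3]{bakshi}, and its running time is also polynomial in the bit complexity of the parameters. For $\underline\pi=\eps^{c_K/2}$ and small $\eps$, its output satisfies \eqref{eq:warm}. This proves the following.

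\begin{corollary}[Global guarantee]\label{cor:mix}
Let Model \ref{model:mix} hold with $0<\eps\le\eps_0(K,a)$ and $\underline\pi=\eps^{c_K/2}$. From two independent $\eps$-contaminated samples of size $(d/\eps)^{O_K(1)}$, a polynomial-time algorithm returns a $K$-component Gaussian mixture that, with high probability and after relabeling, satisfies
\[
\sum_{j=1}^K\|\widehat\pi_j\widehat P_j-\pi_jP_j\|_{L_1}=O_{K,a}\big(\eps\log(1/\eps)\big).
\]
\end{corollary}

Already for $K=1$, error $o(\eps\log(1/\eps))$ under total variation contamination has superpolynomial SQ complexity \cite{dks}.

\section{Conclusions}

In a parametric model, the square-root term in the error of robust GMM can be replaced by two radii, which measure the mispredicted variance and the tail variance. For smooth covariances and light tails both are nearly linear in $\eps$. Like \eqref{eq:zs}, the general theorem is local. The lower bound for $R_\omega$ is restricted to SQ algorithms, and the constant $c(K,a)$ comes from a compactness argument and is not explicit. We have not optimized the constants as $\eps\to1/2$ or tested the algorithms numerically.

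\appendix
\section{Supplementary proofs}\label{app}

\subsection{Supplementary proofs for the approximation bound}

\begin{proof}[Proof of Lemma \ref{lem:center}]
Put $\sigma^2=\|\Sigma_w\|$ and $\iota_n=(1-\eps)Nw_n\in[0,1]$. At the start of each round define
\[
m_1=\frac1N\sum_n\iota_nc_n,\qquad m_0=\frac1N\sum_n(1-\iota_n)c_n .
\]
Initially $m_1=1-\eps$ and $m_0=\eps$, and neither increases. Consider the condition
\begin{equation}\label{eq:first}
\frac1N\sum_n\iota_nc_ns_n\ge\frac1{2N}\sum_nc_ns_n=\frac{(m_1+m_0)\lambda}2 .
\end{equation}
If it fails in a round, then $\lambda>0$ and the update increases $m_1-m_0$. As long as it keeps failing, $m_1-m_0\ge1-2\eps>0$, so $c\ne0$ and the loop continues. The loop is finite. Hence there is a first round in which \eqref{eq:first} holds, and in that round $m_1-m_0\ge1-2\eps$.

In this round put $u_n=\iota_nc_n/(Nm_1)$. Entrywise,
\[
w\ge\frac{m_1}{1-\eps}\,u,\qquad\frac c{\|c\|_1}\ge\frac{m_1}{m_1+m_0}\,u .
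\]
By \eqref{eq:total},
\[
m_1\|\Sigma_u\|\le(1-\eps)\sigma^2,\qquad
\|\bar x_u-\bar x_w\|^2\le\frac{1-\eps-m_1}{m_1}\sigma^2\le\alpha_\eps^2\sigma^2,\qquad
\|\bar x_u-z\|^2\le\frac{m_0}{m_1}\lambda .
\]
The left side of \eqref{eq:first} equals $m_1v^\top S(u;z)v$, so it is at most $(1-\eps)\sigma^2+m_0\lambda$. Therefore
\[
\lambda\le\frac{2(1-\eps)\sigma^2}{m_1-m_0}\le\frac{2(1-\eps)\sigma^2}{1-2\eps}.
\]
Also $m_0/m_1\le m_0/(m_0+1-2\eps)\le\eps/(1-\eps)$. Thus $\|\bar x_u-z\|^2\le2\alpha_\eps^2\sigma^2$. The triangle inequality and $(1+\sqrt2)^2<6$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prim}]
Let $z$ be the center from Lemma \ref{lem:center}, and let $\widehat z$ be the center that produced $\widehat w$. Then
\begin{align*}
\lmax(\Sigma_{\widehat w}-\Gamma)&\le\lmax(S(\widehat w;\widehat z)-\Gamma)\le\lmax(S(w;z)-\Gamma)+\eta^2\\
&\le\lmax(\Sigma_w-\Gamma)+\|z-\bar x_w\|^2+\eta^2 .\qedhere
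\end{align*}
\end{proof}

\subsection{Supplementary proofs for the gradient estimation error}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
Theorem \ref{thm:prim} with $w=w^\sharp$ gives
\begin{equation}\label{eq:upper}
\lmax(\Sigma_{\widehat w}-V)\le\gamma+2\|\Gamma-V\|+6\alpha_\eps^2(\|V\|+\gamma)+\eta^2 .
\end{equation}
Fix a unit vector $v$, and let $\tau$ be the mass of $\widehat w$ outside $I_v$. Then
\[
\tau\le\frac{N-|I_v|}{(1-\eps)N}\le\frac\eps{1-\eps},\qquad\text{so}\qquad\tau\le\frac\tau{1-\tau}\le\alpha_\eps^2 .
\]
Let $u$ be the normalized restriction of $\widehat w$ to $I_v$. Its entries are at most $1/(|I_v|-\eps N)$. Since $\eps N\le\frac\eps{1-\eps}|I_v|$, we have $u\in\Delta_{I_v,\eps/(1-\eps)}$. Stability gives $|v^\top(\bar x_u-\mu)|\le\delta$ and
\[
(1-\tau)v^\top\Sigma_uv\ge v^\top Vv-\alpha_\eps^2\|V\|-\gamma .
\]
Substituting this and \eqref{eq:upper} into \eqref{eq:total} yields
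\[
\big(v^\top(\bar x_{\widehat w}-\bar x_u)\big)^2\le\alpha_\eps^2\big(2\gamma+7\alpha_\eps^2(\|V\|+\gamma)+\eta^2+2\|\Gamma-V\|\big).
\]
Take square roots, add $\delta$, and maximize over $v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iid}]
Translate so that $\mu=0$. Let $X_1,\dots,X_N$ be the clean points and let $\E_N$ denote their empirical average. For a density matrix $\rho$, meaning $\rho\succeq0$ and $\Tr\rho=1$, put $|x|_\rho=(x^\top\rho x)^{1/2}$. Diagonalizing $\rho$ and using convexity gives $\E(|X|_\rho^2-t^2)_+\le\cT(t)\le st^2$. Since $Q\ge6t$ and $s<1/2$, it follows that for all $\rho$ and all unit $v$,
\begin{equation}\label{eq:pop}
\begin{gathered}
\Pr(|X|_\rho>Q/2)\le s/8,\qquad\|V\|\le(1+s)t^2\le Q^2/24,\\
\E\big((v^\top X)^2-Q^2\big)_+\le sQ^2/36,\qquad\E\big(|v^\top X|-Q\big)_+\le sQ/72 .
\end{gathered}
\end{equation}

\emph{Step 1: uniform deviations.} Define
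\[
h_1(y)=\min\{(|y|-Q/2)_+,Q/2\},\quad h_2(y)=\frac{\min\{y^2,Q^2\}}{2Q},\quad h_3(y)=\max\{-Q,\min\{y,Q\}\}.
\]
These functions are $1$-Lipschitz, vanish at $0$, and are bounded by $Q$. Consider the three classes $\{h_1(|x|_\rho)\}_\rho$, $\{h_2(|x|_\rho)\}_\rho$ and $\{h_3(v^\top x)\}_{\|v\|=1}$. All members have second moment at most $\|V\|$.

If $\xi\sim\cN(0,\rho)$, then $|x|_\rho=\sqrt{\pi/2}\,\E|\xi^\top x|$ and $\E\|\xi\|\le1$. For Rademacher signs $\varsigma_n$, this and the contraction inequality give
\[
\E\sup_\rho\Big|\sum_n\varsigma_n|X_n|_\rho\Big|
\le\sqrt{\frac\pi2}\,\E\sup_{\|v\|=1}\Big|\sum_n\varsigma_n|v^\top X_n|\Big|
\le2\sqrt{\frac\pi2}\sqrt{N\Tr V}.
\]
By symmetrization and another contraction, each of the three classes has expected deviation at most $8\sqrt{\pi/2}\sqrt{\Tr V/N}$. By \eqref{eq:bousquet}, with probability at least $1-3e^{-\ell}$, every $f$ in the three classes satisfies
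\begin{equation}\label{eq:dev}
|\E_Nf-\E f|\le21b_N+3Q\ell/N\le3sQ/8 .
\end{equation}
We work on this event. Since $\mathbf 1\{|y|\ge Q\}\le2h_1(y)/Q\le\mathbf 1\{|y|>Q/2\}$, the fraction of clean points with $|X_n|_\rho\ge Q$ is at most $s/8+3s/4<s$. Let $I_\rho$ be the set of uncorrupted indices with $|X_n|_\rho<Q$. Then $|I_\rho|\ge(1-\bar\eps)N$.

\emph{Step 2: condition (i).} The uniform weights $w$ on $I_\rho$ belong to $\Delta_{N,\bar\eps}$. By \eqref{eq:pop} and \eqref{eq:dev},
\[
\Tr\big(\rho S(w;0)\big)\le\frac{2Q\,\E_Nh_2(|X|_\rho)}{1-\bar\eps}\le\frac{\Tr(\rho V)+3sQ^2/4}{1-\bar\eps}\le\Tr(\rho V)+2\bar\eps Q^2 .
\]
The function $\Tr(\rho(S(w;0)-V))$ is affine in each of $w$ and $\rho$, and both range over compact convex sets. By the minimax theorem, a single $w^\sharp\in\Delta_{N,\bar\eps}$ satisfies $\Sigma_{w^\sharp}\preceq S(w^\sharp;0)\preceq V+2\bar\eps Q^2I$.

\emph{Step 3: condition (ii).} Take $I_v=I_{vv^\top}$ and $u\in\Delta_{I_v,\bar\eps/(1-\bar\eps)}$. Then $u_n\le1/((1-2\bar\eps)N)$, so $u$ is within total variation distance $2\bar\eps$ of the uniform distribution on $[N]$. On the support of $u$ we have $x_n=X_n$ and $|v^\top X_n|<Q$. Using \eqref{eq:pop}, \eqref{eq:dev} and $\E X=0$, we get
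\[
|v^\top\bar x_u|=\Big|\sum_nu_nh_3(v^\top X_n)\Big|\le4\bar\eps Q+\frac{3sQ}8+\frac{sQ}{72}\le5\bar\eps Q
\]
and
\[
v^\top S(u;0)v=2Q\sum_nu_nh_2(v^\top X_n)\ge v^\top Vv-2\bar\eps Q^2-\frac{3sQ^2}4-\frac{sQ^2}{36}\ge v^\top Vv-3\bar\eps Q^2 .
\]
Since also $|v^\top\bar x_u|\le Q$, we have $(v^\top\bar x_u)^2\le5\bar\eps Q^2$. Hence $v^\top\Sigma_uv\ge v^\top Vv-8\bar\eps Q^2$.

Finally, $\bar\eps\le\alpha_{\bar\eps}^2$ and $\|V\|+\gamma\le(4+\frac1{24})Q^2$. Therefore $E_0\le(5+\sqrt{16+29})\alpha_{\bar\eps}^2Q\le12\alpha_{\bar\eps}^2Q$.
\end{proof}

\subsection{Supplementary proofs for the local finite-sample GMM analysis}

\begin{proof}[Proof of Lemma \ref{lem:chord}]
Put $u=L_Gr_0\sqrt{\|W\|/\lambda^\star}$. Since $\|W\|\|G^\star\|^2\ge\lambda^\star$, the radius condition gives $3u+u^2\le1$, and so $u\le0.303$. The least singular value of $W^{1/2}G_0$ is at least $(1-u)\sqrt{\lambda^\star}$. This proves the first claim, and it gives $\|A\|L_Gr_0\le u/(1-u)$.

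Let $\bar G=\int_0^1G(\ts+t(\theta-\ts))\,dt$. Since $AG_0=I$, the vector in \eqref{eq:contract} equals $A(G_0-\bar G)(\theta-\ts)$. Also
\[
\|G_0-\bar G\|\le\|G_0-G^\star\|+\|G^\star-\bar G\|\le\tfrac32L_Gr_0 .
\]
The contraction factor is thus at most $3u/(2(1-u))<2/3$.
\end{proof}

A modulus satisfies $\omega(kr)\le k\omega(r)$ for $k\ge1$. Hence $s\,\omega(r)\le r^2$ for every $r>R_\omega(s)$, and $R_\omega(ks)\le kR_\omega(s)$. Since $\cT$ is nonincreasing, $s\,\cT(r/s)\le r^2$ for every $r>R_\cT(s)$.

\begin{proof}[Proof of Theorem \ref{thm:det}]
Put $R=R_\omega(\alpha_\eps^2)$ and $E=E_0+6R+\alpha_\eps\eta$. For $r>R$ and $e\ge0$ we have $\alpha_\eps^2\omega(e)\le r\max\{r,e\}$. The arithmetic--geometric mean inequality gives $\sqrt{2re}\le6r+e/12$. Letting $r\downarrow R$, we obtain
\[
\alpha_\eps\sqrt{2\omega(e)}\le6R+e/12 .
\]
Let $e_t=\|\theta^{[t]}-\ts\|$. The update can be written as
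\[
\theta^{[t+1]}-\ts=\big[\theta^{[t]}-\ts-A\big(M(\theta^{[t]})-M(\ts)\big)\big]+(\bar x_w-\mu).
\]
Whenever $e_t\le r_0$, \eqref{eq:contract} and Lemma \ref{lem:grad} give
\begin{equation}\label{eq:rec}
e_{t+1}\le\tfrac23e_t+E_0+\alpha_\eps\eta+\alpha_\eps\sqrt{2\omega(e_t)}\le\tfrac34e_t+E .
\end{equation}
If $4E\le r_0$, induction shows that all iterates lie in $\cB_0$. The algorithm then never stops early, and $e_T\le(3/4)^Tr_0+4E$. If $4E>r_0$, we use that the output is always within $2r_0$ of $\tz$. Its error is then at most $3r_0<12E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\eps'=\eps+\ell/N$ and $s=c\eps+12\ell/N$, so that $\bar\eps=\eps+s$. The hypotheses give
\[
c\eps'\le s\le\bar\eps\le12\eps',\qquad1-2\bar\eps\ge c/2,\qquad\alpha_{\bar\eps}^2\le24\eps'/c .
\]
Let $r=R_\cT(\eps')+\eta$ and $t=r/(\eps'\sqrt c)$. Then
\[
\cT(t)\le\cT(r/\eps')\le r^2/\eps'=c\eps't^2\le st^2 .
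\]
By Lemma \ref{lem:iid}, with probability at least $1-\zeta$ the points are stable at level $\bar\eps$, with
\[
E_0\le12\alpha_{\bar\eps}^2(6t+168b_N/s)=O_c(r+b_N).
\]
Moreover, $R_\omega(\alpha_{\bar\eps}^2)\le(24/c)R_\omega(\eps')$ and $(3/4)^Tr_0\le\eta$. Theorem \ref{thm:det} at level $\bar\eps$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:init}]
For fixed $\tz\in\cB_0$, the bad event in Lemma \ref{lem:iid} depends only on the clean sample and has probability at most $3e^{-\ell}$. Condition on the clean sample and on $\widetilde\theta$, with $\|\widetilde\theta-\ts\|\le r_0/2$. The density of $\tz$ is then at most $2^p$ times the uniform density on $\cB_0$. By Fubini's theorem, the probability in question is at most $2^p\cdot3e^{-\ell}=\zeta$.
\end{proof}

\subsection{Supplementary proofs for the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
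Let $t=R_\cT(\eps)/(2\eps)$. By \eqref{eq:radii}, $\cT(t)>\eps t^2$. Let $F_\pm$ put mass $\eps/10$ at $\pm t$ and the remaining mass at $0$. Define $\cD_\theta$ as the translate with mean $\theta$ of $F_+$ if $\theta\ge0$, and of $F_-$ if $\theta<0$. The variance does not depend on $\theta$ and is at most $\eps t^2$, and $|Y-\theta|\le t$ almost surely. The tail function is thus at most $\eps t^2<\cT(t)$ on $[0,t)$ and zero afterwards, so it is at most $\cT$.

At $\ts=\pm\eps t/10$ the law is $F_\pm$. By Markov's inequality, with probability at least $0.9$ there are at most $\eps N$ nonzero observations, and the adversary replaces them by $0$. On the all-zero sample, the estimate is at distance at least $\eps t/10$ from one of the two parameters with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
\emph{Step 1: the model.} Set $\Gamma(0)=I$ and
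\[
\Gamma(\theta)=I-\frac{\omega(\|\theta\|)}2\,\frac{\theta\theta^\top}{\|\theta\|^2}\qquad(\theta\ne0).
\]
Let $e=\|\theta-\theta'\|$ with $\theta,\theta'\ne0$. A modulus is subadditive, so $|\omega(\|\theta\|)-\omega(\|\theta'\|)|\le\omega(e)$. The two rank-one projections differ in norm by the sine of their angle, which is at most $\min\{1,e/\|\theta'\|\}$. Concavity and monotonicity give $\omega(\|\theta'\|)\min\{1,e/\|\theta'\|\}\le\omega(e)$. Hence $\|\Gamma(\theta)-\Gamma(\theta')\|\le\omega(e)$. The case $\theta'=0$ is immediate.

\emph{Step 2: matching three moments.} By continuity of $\omega$ on $(0,\infty)$, we have $\eps\,\omega(R)=R^2$. Put $r=R/3$ and $h=\omega(r)/2$. Then $1/2\ge h\ge\omega(R)/6=3r^2/(2\eps)$. Define
\[
m_1=-\frac{(1-\eps)r}\eps,\qquad m_2=\frac{h-(1-\eps)r^2}\eps,\qquad m_3=-\frac{(1-\eps)r^3}\eps .
\]
We have $m_2-m_1^2=(h-(1-\eps)r^2/\eps)/\eps>0$. Two-point laws realize every mean, positive variance and skewness, so one of them has moments $m_1,m_2,m_3$. Let $Z$ follow this law with probability $\eps$ and equal $r$ otherwise. Its first three moments are $0,h,0$.

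Let $B$ be the convolution of the law of $Z$ with $\cN(0,1-h)$. It shares its first three moments with $\cN(0,1)$. Its divergence $\chi^2=\chi^2(B\,\|\,\cN(0,1))$ is finite and does not depend on $p$. For a unit vector $v$, let $F_v$ be the product of $B$ along $v$ and the standard Gaussian on $v^\perp$. Then $F_v=(1-\eps)\cD_{rv}+\eps F_v'$ for a probability law $F_v'$. Let $L_v$ be the density of $F_v$ with respect to $F_0=\cN(0,I)$, and let $b_j$ be the orthonormal Hermite coefficients of $dB/d\cN(0,1)$. Then
\[
\big|\E_{F_0}(L_u-1)(L_v-1)\big|=\Big|\sum_{j\ge4}b_j^2(u^\top v)^j\Big|\le\chi^2(u^\top v)^4 .
\]

\emph{Step 3: counting queries.} Hoeffding's inequality for random sign vectors and a union bound give $n=\lfloor\exp(p^{\beta/2}/4)\rfloor$ unit vectors with $(u^\top v)^2\le p^{-1+\beta/2}$ for all distinct pairs. Put $\tau=p^{-1+\beta}$. Fix a query $f$, and suppose that $k$ of these vectors satisfy $|\E_{F_v}f-\E_{F_0}f|>\tau$. Summing with the appropriate signs and applying the Cauchy--Schwarz inequality gives
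\[
k^2\tau^2\le\chi^2\big(k+k^2p^{-2+\beta}\big).
\]
For large $p$ this forces $k\le p^2$.

Let the oracle answer $\E_{F_0}f$ whenever that is valid, and fix the random seed of the algorithm. All but $p^2\exp(p^{\beta/2}/8)$ of the directions produce the same transcript as $F_0$, and hence the same output. The points $rv$ are pairwise at distance at least $r$, so this output is at distance less than $r/2=R/6$ from at most one of them. Averaged over the seed and the direction, the success probability is at most $(1+p^2\exp(p^{\beta/2}/8))/n$. This is less than $1/2$ for large $p$.
\end{proof}

\subsection{Supplementary proofs for Gaussian mixtures}

\begin{lemma}[Overlapping Gaussians]\label{lem:overlap}
Let $P,P'$ be nonsingular Gaussians with $\int\min\{P,P'\}\ge o>0$. There is $C_o$, depending only on $o$, such that
\[
\|u\|_{P'}\le C_o\|u\|_P\quad(u\in\cP),\qquad\|\log(P'/P)\|_P\le C_o\TV(P,P').
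\]
\end{lemma}

\begin{proof}
Let $t=\|u\|_P\sqrt{2/o}$. Then $P(|u|>t)\le o/2$, so $P'(|u|\le t)\ge o/2$. Applying \eqref{eq:cw} under $P'$ gives the first bound.

Put $l=\log(P'/P)\in\cP$. The integral of $\min\{P,P'\}$ over $\{|l|>t\}$ is at most $2e^{-t}$. Hence $P(|l|\le\log(4/o))\ge o/2$, and \eqref{eq:cw} bounds $\|l\|_P$ in terms of $o$. This proves the second bound when $\TV(P,P')>1/8$. If $0<\TV(P,P')\le1/8$, take $t=8\TV(P,P')$. On $\{|l|>t\}$ we have $|P'-P|\ge tP/2$, so $P(|l|>t)\le1/2$. Now \eqref{eq:cw} gives $\|l\|_P\le4c_0^2t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fisher}]
Suppose that the lemma fails. After relabeling and scaling, there is a sequence of instances, in varying dimensions, with
\[
\|u_1\|_{P_1}=1\ge\|u_j\|_{P_j},\qquad\int\Big|\sum_ju_jP_j\Big|\to0 .
\]
We suppress the sequence index. By affine invariance, assume that $P_1=\cN(0,I)$.

\emph{Step 1: removing distant components.} Pass to a subsequence along which each overlap $o_j=\int\min\{P_1,P_j\}$ converges. Let $J$ be the set of indices with a positive limit, so $1\in J$. Put $l_j=\log(P_j/P_1)$, and let $D$ be the set where $P_1>P_j$ for all $j\notin J$. Then $P_1(D^c)\le\sum_{j\notin J}o_j\to0$. For $j\notin J$ we have $\int_D|u_j|P_j\le P_j(D)^{1/2}\le o_j^{1/2}\to0$. Therefore
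\begin{equation}\label{eq:inprob}
\sum_{j\in J}u_je^{l_j}\to0\quad\text{in $P_1$-probability.}
\end{equation}
By Lemma \ref{lem:overlap}, $\|u_j\|_{P_1}$ and $\|l_j\|_{P_1}$ stay bounded for $j\in J$. For distinct $j,k\in J$, put $l=l_j-l_k-\E_{P_1}(l_j-l_k)$. Pinsker's inequality and Lemma \ref{lem:overlap} give
\[
4a^2\le\mathrm{KL}(P_j\|P_k)+\mathrm{KL}(P_k\|P_j)=\E_{P_j}l-\E_{P_k}l\le C\|l\|_{P_1},
\]
with $C$ fixed along the sequence. So the $P_1$-variance of $l_j-l_k$ stays bounded away from zero.

\emph{Step 2: restriction to a random ellipse.} Let $Y,Y'$ be independent with law $P_1$, and put $Y(t)=Y\cos t+Y'\sin t$. Each $Y(t)$ has law $P_1$. For $u\in\cP$, the function $t\mapsto u(Y(t))$ is a real trigonometric polynomial of degree at most two, and its expected mean square is $\|u\|_{P_1}^2$. These trigonometric polynomials form a space of dimension five, whatever $d$ is. The random tuple $(u_j(Y(\cdot)),l_j(Y(\cdot)))_{j\in J}$ is therefore tight. Along a subsequence it converges in law to a tuple $(U_j,L_j)_{j\in J}$. By \eqref{eq:inprob} at rational $t$ and continuity, almost surely
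\begin{equation}\label{eq:identity}
\sum_{j\in J}U_j(t)e^{L_j(t)}=0\qquad\text{for all }t .
\end{equation}
Apply \eqref{eq:cw} to $u_1(Y)$ and to $(l_j-l_k)(Y)-(l_j-l_k)(Y')$. Both are quadratic in $(Y,Y')$, with $L_2$ norms bounded away from zero. By the portmanteau theorem, their limits have no atom at $0$. So almost surely $U_1\not\equiv0$, and $L_j-L_k$ is nonconstant for all $j\ne k$.

\emph{Step 3: no such identity exists.} We use the classical elimination argument for exponential sums. Consider identities \eqref{eq:identity} in which the coefficients are nonzero real trigonometric polynomials of any degree and the exponents have nonconstant differences. Choose one with the fewest terms. It has at least two. Relabel and divide by $e^{L_1}$ to write it as $\Phi=U_1+\sum_{j\ge2}U_je^{L_j}=0$, with each $L_j$ nonconstant. Then
\[
0=U_1\Phi'-U_1'\Phi=\sum_{j\ge2}\big(U_1U_jL_j'+U_1U_j'-U_1'U_j\big)e^{L_j}.
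\]
Degrees of nonzero real trigonometric polynomials add under multiplication. Thus $U_1U_jL_j'$ has degree greater than $\deg U_1+\deg U_j$, and the other two products do not. Every new coefficient is nonzero, which contradicts minimality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Constants $C$ depend only on $K$ and $a$. Put $r_0=c_1\underline\pi$, where $c_1\le\min\{1/48,a/8\}$ is fixed in Step 2. The constants $C$ in Steps 1 and 2 do not depend on $c_1$.

\emph{Step 1: parameters and starting point.} We represent a mixture by $\theta=(\theta_1,\dots,\theta_K)\in\cP^K$, where $e^{\theta_j}=\pi_j^\theta P_j^\theta$ is a positive multiple of a Gaussian density. The weights need not sum to one. The dimension is $p=K\binom{d+2}2\le3Kd^2$. Define the local norm
\[
\|k\|_\theta^2=\sum_j(\pi_j^\theta)^2\|k_j\|_{P_j^\theta}^2 .
\]
If $\|\theta-\ts\|_{\ts}\le r_0$, then $\|e^{\theta_j}-\pi_jP_j\|_{L_1}\le2c_1\pi_j$ by \eqref{eq:exp}. In particular $e^{\theta_j}$ is integrable, so it is a multiple of a nonsingular Gaussian density. Also $|\pi_j^\theta/\pi_j-1|\le2c_1$ and $\TV(P_j^\theta,P_j)\le2c_1$. The weights of $\theta$ therefore lie in $[\underline\pi/2,2]$, and its components are $a/2$-separated. By Lemma \ref{lem:overlap}, the norms $\|\cdot\|_\theta$ and $\|\cdot\|_{\ts}$ agree up to an absolute factor $C_0\ge1$.

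Let $\widetilde\theta_j=\log(\widetilde\pi_j\widetilde P_j)$. By Lemma \ref{lem:overlap}, \eqref{eq:warm} implies $\|\widetilde\theta-\ts\|_{\ts}\le Cc_*\underline\pi$. Choose $c_*$ so that this is at most $r_0/(2C_0)$. Draw $\tz$ uniformly from
\[
\{\theta:\|\theta-\widetilde\theta\|_{\widetilde\theta}\le r_0/(2C_0^2)\}.
\]
This ellipsoid lies in the nonrandom ellipsoid $\mathcal E=\{\theta:\|\theta-\ts\|_{\ts}\le r_0/C_0\}$, and has at least a fraction $(2C_0^2)^{-p}$ of its volume. By the argument of Corollary \ref{cor:init}, it suffices to treat a fixed $\tz\in\mathcal E$ with
\[
\ell=\log(6/\zeta)+p\log(2C_0^2).
\]
The bad event of Lemma \ref{lem:iid} then contributes probability at most $\zeta/2$. Note that $\|\ts-\tz\|_{\tz}\le r_0$.

\emph{Step 2: moment conditions.} Write $\pi_j^0,P_j^0$ for the weights and components of $\tz$. Let $\Lambda$ be the measure on $[K]\times\R^d$ with density $P_j^0(y)$. It has mass $K$. We regard $u\in\cP^K$ as the function $(j,y)\mapsto u_j(y)$, and identify $\cP^K\subset L_2(\Lambda)$ with $\R^p$ through an orthonormal Hermite basis. Use the coordinates $h_j=\pi_j^0(\theta_j-\theta_j^{[0]})$. Then $\|h\|=\|\theta-\tz\|_{\tz}$, the starting point is $0$, and the truth satisfies $\|h^\star\|\le r_0$. Take $\Theta=\{\|h\|\le2r_0\}$, which contains $\cB_0$. Define
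\[
u^\top\phi(y)=\phi_u(y)=\frac{\sum_ju_j(y)P_j^0(y)}{\sum_jP_j^0(y)},\qquad f_h=\sum_j\pi_j^0e^{h_j/\pi_j^0}P_j^0,
\]
\[
M(h)=\int\phi f_h,\qquad\Omega(h)=\int\phi\phi^\top f_h-M(h)M(h)^\top .
\]
The clean density is $f_{h^\star}$, so $M(h^\star)=\E\phi(Y)$ and $\Omega(h^\star)=\Cov\phi(Y)$.

The function $\phi_u$ is the conditional expectation of $u$ given $y$ under $\Lambda$. Jensen's inequality, hypercontractivity and \eqref{eq:exp} give, for $m\ge2$ and $h\in\Theta$,
\begin{equation}\label{eq:mixmom}
\|\phi_u\|_{L_m(\Lambda)}\le\|u\|_{L_m(\Lambda)}\le m\|u\|,\qquad\|e^{h/\pi^0}\|_{L_2(\Lambda)}\le\sqrt{2K}.
\end{equation}
For a function $F(y)$ of polynomial growth, $\int Ff_h=\int F\pi^0e^{h/\pi^0}d\Lambda$. Gaussian decay justifies differentiating under the integral. The first and second derivatives, in the directions $k$ and $k'$, are
\[
\int Fk\,e^{h/\pi^0}d\Lambda\qquad\text{and}\qquad\int\frac{Fkk'}{\pi^0}\,e^{h/\pi^0}d\Lambda .
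\]
Apply H\"older's inequality and \eqref{eq:mixmom} with $F=\phi_u$ and $F=\phi_u^2$, for unit $u$. On $\Theta$, this shows that $M$, $G$ and $\Omega$ are bounded by $C$, that $G$ is $(C/\underline\pi)$-Lipschitz, and that $\Omega$ is $C$-Lipschitz. The Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:subexp}
\int|\phi_u|^mf_h\le C(2m)^m\qquad(\|u\|=1,\ h\in\Theta,\ m\ge2).
\end{equation}
The matrix $G(0)$ is symmetric, because $u^\top G(0)k=\int\phi_uk\,d\Lambda=\int\phi_u\phi_k\,d\Lambda$. By Lemma \ref{lem:fisher},
\[
u^\top G(0)u=\int\phi_u^2\,d\Lambda\ge\frac1K\Big(\int\Big|\sum_ju_jP_j^0\Big|\Big)^2\ge\frac{c(K,a/2)^2}{K^2}\|u\|^2 .
\]
So $A=G(0)^{-1}$ has norm at most $C$, and $\|I-AG(h)\|\le Cr_0/\underline\pi=Cc_1$ on $\Theta$. Fix $c_1$ so that this is at most $1/2$. Integrating along segments gives \eqref{eq:contract}. It remains true if $G(0)$ is replaced by an approximation with a sufficiently small constant error.

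\emph{Step 3: applying the main theorem.} Run CSGR-GMM with $\Gamma(h)=A\Omega(h)A^\top$, $\eta=N^{-1/2}$, and the level in Theorem \ref{thm:main} for $c=1/4$. The entries of $G(0)$, $M(h)$ and $\int\phi\phi^\top f_h$ are integrals against explicit Gaussian mixtures. Their integrands have bounded second moments, by \eqref{eq:mixmom} and \eqref{eq:subexp}. Medians of means of polynomially many fresh simulated draws therefore give the accuracies in Remark \ref{rem:inexact} at all steps, with total failure probability at most $\zeta/2$. Given $\tz$, the simulated matrix $A$ is independent of the data, so we may condition on it.

We have $\|V\|\le C$ and $\Tr V\le Cp$. We may take $\omega(r)=Cr+\eta^2$, so $R_\omega(s)\le C(s+\eta)$ for $s\le1$. By \eqref{eq:subexp}, $\nu_m\le Cm$, so $R_\cT(s)\le Cs\log(e/s)$. At $s=\eps+\ell/N$, both radii are at most $C(\eps\log(1/\eps)+\sqrt{\ell/N})$. Theorem \ref{thm:main} and Remark \ref{rem:inexact} give $\widehat h\in\Theta$ with
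\[
\|\widehat h-h^\star\|\le C\big(\sqrt{\ell/N}+\eps\log(1/\eps)\big).
\]
Integrating the derivative along the segment from $h^\star$ to $\widehat h$ and using \eqref{eq:mixmom}, we obtain
\[
\sum_j\|e^{\widehat\theta_j}-\pi_jP_j\|_{L_1}=\int\pi^0\big|e^{\widehat h/\pi^0}-e^{h^\star/\pi^0}\big|\,d\Lambda\le\sqrt{2K}\,\|\widehat h-h^\star\| .
\]
Normalizing the weights to sum to one at most doubles this error. Since $\ell\le C(d^2+\log(1/\zeta))$, the theorem follows.
\end{proof}

\end{document}
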